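# A Short Proof of the Optimality Conditions for Semivectorial Bilevel Control Problems with Linear-Quadratic Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the first order necessary conditions of Bonnel and Morgan for optimistic semivectorial bilevel optimal control problems. The setting is that of their upper level theorems. The followers solve an unconstrained multiobjective linear-quadratic problem with positive definite control weights and choose a weakly efficient control. The leader chooses a final time and a control in a ball of $L_2$, and the gradient of his integrand grows at most linearly. As in the original result, the condition on the final time requires the optimal control to be continuous at that time. The proof rests on one integration by parts and uses neither a Riccati equation nor a multiplier rule. We also show that the pessimistic conditions stated in their working paper are false in general, and we prove a corrected version.

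## 1 Introduction

Our purpose is to simplify the proof of the optimality conditions obtained by Bonnel and Morgan [2] for semivectorial bilevel optimal control problems. In these problems a leader fixes a control and a final time. Then $p$ cooperating followers, each with his own objective, answer with a Pareto control. Since the answer is usually not unique, two problems arise:

(i) the *optimistic* problem, in which the leader counts on the answer most favourable to him;

(ii) the *pessimistic* problem, in which he guards against the least favourable one.

The main results of [2] are Theorems 7 and 8 for problem (i) and Theorems 9 and 10 for problem (ii). They concern weakly efficient answers of linear-quadratic followers, under the assumptions recalled in Section 2. All numbers and comments refer to the working paper; we have not compared it with the published chapter.

The work closest to ours deals with:

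- existence and scalarization for semivectorial bilevel control problems [3], and the resolvent formulas of [4], on which [2] builds;
- open-loop Stackelberg games, where the leader adjoins the follower's state and adjoint equations (see [5, 12] and the book [1]);
- bilevel control with a scalar lower level, including problems whose upper level selects weights (see the survey [10]);
- finite dimensional semivectorial problems, for which adjoint gradients with respect to the weights appear in [8];
- pessimistic optimality conditions obtained from derivatives of maximum functions [6, 7, 8].

The only proof of Theorems 7 and 8 known to us is that of [2]. It expresses the followers' answer through a Riccati equation and two resolvent matrices, differentiates each of them, computes the adjoints of the resulting integral operators, and applies a multiplier rule in Banach spaces.

Here we use a single linear boundary problem. The followers' answer, the increment of this answer and the leader's adjoint state all solve it, with different data. One integration by parts shows that it is well posed and gives all the derivatives of the leader's objective at once. The multipliers can then be written down. The tools are classical: shooting, the leader's adjoint system [5, 12], and exact increment formulas in the manner of Rozonoer [11]. Our contribution is the short argument that combines them for $L_2$ controls, variable weights and a variable final time.

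Theorem 1 below contains Theorems 7 and 8 of [2] at full strength, and does not need their convexity assumption on the leader's integrand. Theorems 9 and 10 of [2] cannot be proved as stated, because Example 1 contradicts both. Theorem 2 replaces them, and gives their conclusions when the worst weight vector is unique.

## 2 Preliminaries and problem statement

Let $I=[t_0,T]$. We write $L_2$ for the square integrable vector functions on $I$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. An element of $L_2$ is *continuous at $\tau$* if it has a representative continuous at $\tau$, and we then use that representative. The canonical basis of $\mathbb R^p$ is $e_1,\dots,e_p$.

The leader chooses a final time $\tau$ and a control $u$ in
$$\mathcal T=[\underline t,\overline t]\subset\,]t_0,T[,\qquad \mathcal U=\{u\in L_2:\|u\|_2\le r\},$$
where $\underline t\le\overline t$ and $r>0$. The followers choose $v\in L_2$, and the state $x(t)\in\mathbb R^n$ satisfies
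$$\dot x=Ax+B_lu+B_fv,\qquad x(t_0)=x_0 .$$
With $\xi=(u,v,x)$, the objectives of the followers and of the leader are
$$J_i=x(\tau)^TG_ix(\tau)+\int_{t_0}^{\tau}(x^TQ_ix+v^TR_iv)\,dt,\qquad J_l(\tau,\xi)=\int_{t_0}^{\tau}f(t,\xi(t))\,dt .$$
Our $\tau,u,v,G_i,f,r$ are the $t_1,u_l,\mathbf{u_f},Q_i^f,f_l,R$ of [2]. The following assumptions are in force throughout.

**(HLQ)** The matrices $A,B_l,B_f,Q_i,R_i$ are continuous on $I$. For all $i$ and $t$, $G_i$ and $Q_i(t)$ are symmetric positive semidefinite, and $R_i(t)$ is symmetric positive definite.

**(Hf)** The function $f$ and its gradient $\nabla f=(f_u,f_v,f_x)$ with respect to $\xi$ are continuous, and $|\nabla f(t,\xi)|\le\beta(1+|\xi|)$ for some constant $\beta$.

Both follow from the hypotheses of each of Theorems 7–10 of [2].

Put $N(\tau,\xi)=\chi_{[t_0,\tau]}\nabla f(\cdot,\xi(\cdot))$. The map $N:I\times L_2\to L_2$ is continuous. This follows from (Hf) and dominated convergence, since every convergent sequence in $L_2$ has a subsequence that converges a.e. and is dominated by an element of $L_2$. Moreover, $J_l$ is finite by (Hf), and Fubini's theorem gives
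$$J_l(\tau,\xi+\Delta\xi)-J_l(\tau,\xi)=\int_0^1\langle N(\tau,\xi+s\Delta\xi),\Delta\xi\rangle\,ds. \tag{1}$$

Let $\Theta=\{\theta\in\mathbb R^p:\theta_i\ge0,\ \sum_i\theta_i=1\}$. Since the $J_i$ are convex in $v$, a control is weakly efficient if and only if it minimizes $\sum_i\theta_iJ_i$ for some $\theta\in\Theta$ (the weighted sum theorem, see [9]). We shall see that this minimizer exists and is unique on $[t_0,\tau]$. Let $\hat J(\theta,\tau,u)$ be the corresponding value of $J_l$. The problems studied in [2, Section 6] are
$$(\mathrm{OB})\quad\min_{(\tau,u)\in\mathcal T\times\mathcal U}\ \min_{\theta\in\Theta}\hat J(\theta,\tau,u),\qquad\qquad(\mathrm{PB})\quad\min_{(\tau,u)\in\mathcal T\times\mathcal U}\ \max_{\theta\in\Theta}\hat J(\theta,\tau,u).$$
A triple $(\theta,\tau,u)$ solves one of them if $(\tau,u)$ attains the outer minimum and $\theta$ attains the inner extremum.

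## 3 The lower level problem

For $\theta\in\mathbb R^p$ let $Q_\theta=\sum_i\theta_iQ_i$, and define $R_\theta$ and $G_\theta$ likewise. For a given $\tau\in I$, the symmetric bilinear form
$$E_\theta(w,y;\tilde w,\tilde y)=y(\tau)^TG_\theta\tilde y(\tau)+\int_{t_0}^{\tau}(y^TQ_\theta\tilde y+w^TR_\theta\tilde w)\,dt$$
depends linearly on $\theta$.

Given *data* $y_0,d\in\mathbb R^n$ and $a,b,c\in L_2$, we look for $w\in L_2$ and absolutely continuous $y,q$ such that
$$(\mathrm{BP})\qquad\begin{cases}\ \ \,\dot y=Ay+B_fw+c, & y(t_0)=y_0,\\ -\dot q=A^Tq+Q_\theta y+a, & q(\tau)=G_\theta y(\tau)+d,\\ \ \ \,0=B_f^Tq+R_\theta w+b.\end{cases}$$
The equations are imposed on all of $I$, so that solutions with different final times can be subtracted.

**Lemma 1.** *Let $(w,y,q)$ solve* (BP). *Let $\dot{\tilde y}=A\tilde y+B_f\tilde w+\tilde c$ and $\tilde y(t_0)=0$, with $\tilde w,\tilde c\in L_2$. Then*
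$$E_\theta(w,y;\tilde w,\tilde y)+d^T\tilde y(\tau)+\int_{t_0}^{\tau}(a^T\tilde y+b^T\tilde w)\,dt=\int_{t_0}^{\tau}q^T\tilde c\,dt. \tag{2}$$

*Proof.* Integrate $\frac{d}{dt}(q^T\tilde y)=-(Q_\theta y+a)^T\tilde y-(R_\theta w+b)^T\tilde w+q^T\tilde c$ over $[t_0,\tau]$. □

**Lemma 2.** *There is a compact neighbourhood $\Omega$ of $\Theta$ in $\mathbb R^p$ such that* (BP) *has a unique solution for all $(\theta,\tau)\in\Omega\times I$ and all data. Use the $L_2$ norm for $w$ and the uniform norm for $y,q$. Then the linear map from data to solutions is bounded, and it is continuous in $(\theta,\tau)$ for the operator norm. In particular, its norm is bounded on $\Omega\times I$.*

*Proof.* For $\theta$ near $\Theta$, $R_\theta$ is positive definite on $I$, so $w=-R_\theta^{-1}(B_f^Tq+b)$. Let $\Psi_\theta(t,s)$ be the resolvent of
$$\begin{pmatrix}A&-B_fR_\theta^{-1}B_f^T\\-Q_\theta&-A^T\end{pmatrix};$$
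it is continuous in $(\theta,t,s)$. With $\eta=q(t_0)$, the differential equations and the initial condition are equivalent to
$$\binom{y(t)}{q(t)}=\Psi_\theta(t,t_0)\binom{y_0}{\eta}+\int_{t_0}^t\Psi_\theta(t,s)\binom{c-B_fR_\theta^{-1}b}{-a}(s)\,ds. \tag{3}$$
The condition at $\tau$ is then a linear system for $\eta$, with the $n\times n$ matrix
$$M(\theta,\tau)=\begin{pmatrix}-G_\theta&I_n\end{pmatrix}\Psi_\theta(\tau,t_0)\binom{0}{I_n}.$$

Let $\theta\in\Theta$ and $M(\theta,\tau)\eta=0$. Then $\eta$ gives a solution with zero data, and (2) yields $E_\theta(w,y;w,y)=0$. By (HLQ), $w=0$ on $[t_0,\tau]$. Hence $y(\tau)=0$ and $q(\tau)=G_\theta y(\tau)=0$, and (3) gives $\eta=0$.

Thus $M$ is invertible on the compact set $\Theta\times I$, and hence on $\Omega\times I$ for a small enough $\Omega$. Solve for $\eta$ and substitute in (3). The remaining assertions follow from the uniform continuity of the matrices involved and from the inequality
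$$\Big|\int_\tau^{\tau'}\phi\,dt\Big|\le|\tau'-\tau|^{1/2}\|\phi\|_2. \tag{4}$$
□

The *answer* to $(\theta,\tau,u)$ is the solution $(v,x,\lambda)$ of (BP) with $y_0=x_0$, $c=B_lu$ and all other data zero. Since $v=-R_\theta^{-1}B_f^T\lambda$, its three components are continuous functions, and they depend continuously on $(\theta,\tau,u)$ in the uniform norm.

If $\dot{\tilde y}=A\tilde y+B_f\tilde w$ and $\tilde y(t_0)=0$, then (2) gives
$$E_\theta(v,x;\tilde w,\tilde y)=0. \tag{5}$$
Replacing $v$ by $v+\tilde w$ therefore increases $\sum_i\theta_iJ_i$ by $E_\theta(\tilde w,\tilde y;\tilde w,\tilde y)$. So for $\theta\in\Theta$, $v$ is the minimizer announced in Section 2, unique on $[t_0,\tau]$, and
$$\hat J(\theta,\tau,u)=J_l(\tau,\xi),\qquad \xi=(u,v,x).$$
As in [2], we use the boundary problem to define $\hat J$ also for $\theta\in\Omega$. This gives a meaning to $\partial\hat J/\partial\theta_i$ on $\Theta$.

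## 4 The derivatives of the leader's objective

Fix $\tau\in\mathcal T$ and $u\in L_2$. Let $\theta\in\Theta$, and let $(v,x,\lambda)$ be the answer. The *leader's adjoint* is the solution $(w,y,q)$ of (BP) with $a=f_x$, $b=f_v$ and all other data zero. Here and below the derivatives of $f$ are evaluated at $(t,\xi(t))$. Put
$$\rho=G_\theta\dot x-\dot\lambda=G_\theta(Ax+B_lu+B_fv)+A^T\lambda+Q_\theta x$$
and
$$g=\chi_{[t_0,\tau]}(f_u+B_l^Tq),\qquad k_i=E_{e_i}(v,x;w,y),\qquad h=f(\tau,\xi(\tau))+y(\tau)^T\rho(\tau). \tag{6}$$
The formula for $h$ is used only when $u$ is continuous at $\tau$; otherwise we set $h=0$.

By Lemma 2 and the continuity of $N$, the quantities $g$, $h$ and $k=(k_1,\dots,k_p)$ are continuous in $\theta$. By (5),
$$k^T\theta=E_\theta(v,x;w,y)=0. \tag{7}$$

**Proposition 1.** *Let $(\theta',\tau',u')=(\theta+\Delta\theta,\tau+\Delta\tau,u+\Delta u)$ and $\varepsilon=|\Delta\theta|+|\Delta\tau|+\|\Delta u\|_2$. Suppose that $u$ is continuous at $\tau$, or else that $\Delta\tau=0$. Then, as $\varepsilon\to0$ and uniformly in $\theta\in\Theta$,*
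$$\hat J(\theta',\tau',u')-\hat J(\theta,\tau,u)=k^T\Delta\theta+h\,\Delta\tau+\langle g,\Delta u\rangle+o(\varepsilon). \tag{8}$$
*Thus $\nabla_u\hat J=g$ and $\partial\hat J/\partial\theta_i=k_i$. If $u$ is continuous at $\tau$, then also $\partial\hat J/\partial\tau=h$.*

*Proof.* Primes mark the objects attached to $(\theta',\tau',u')$, and $\Delta$ marks their increments. Problem (BP) and the form $E$ are always taken with the final time $\tau$.

*1. An exact identity.* Let $D=\lambda'(\tau)-G_{\theta'}x'(\tau)$. Subtracting the equations of the two answers shows that $(\Delta v,\Delta x,\Delta\lambda)$ solves (BP) at $(\theta,\tau)$ with
$$y_0=0,\quad a=Q_{\Delta\theta}x',\quad b=R_{\Delta\theta}v',\quad c=B_l\Delta u,\quad d=G_{\Delta\theta}x'(\tau)+D. \tag{9}$$
Apply (2) to the leader's adjoint with $(\tilde w,\tilde y)=(\Delta v,\Delta x)$, and then to the increment with $(\tilde w,\tilde y)=(w,y)$:
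$$E_\theta(w,y;\Delta v,\Delta x)+\int_{t_0}^\tau(f_x^T\Delta x+f_v^T\Delta v)\,dt=\int_{t_0}^\tau q^TB_l\Delta u\,dt,$$
$$E_\theta(\Delta v,\Delta x;w,y)+E_{\Delta\theta}(v',x';w,y)+y(\tau)^TD=0.$$
The first terms are equal by symmetry. Subtracting, and adding $\int_{t_0}^\tau f_u^T\Delta u\,dt$ to both sides, we get
$$\langle N(\tau,\xi),\Delta\xi\rangle=\langle g,\Delta u\rangle+E_{\Delta\theta}(v',x';w,y)+y(\tau)^TD. \tag{10}$$

*2. The size of the increments.* The functions $v',x',\lambda'$ stay uniformly bounded as $\varepsilon\to0$. Lemma 2, applied to (9), therefore gives
$$\|\Delta\xi\|_2+\|\Delta x\|_\infty+\|\Delta\lambda\|_\infty=O(\varepsilon+|D|), \tag{11}$$
and so $\|\Delta\rho\|_2=O(\varepsilon+|D|)$.

Since $\lambda'-G_{\theta'}x'$ vanishes at $\tau'$, we have $D=\int_\tau^{\tau'}\rho'\,dt$. If $\Delta\tau=0$, then $D=0$. Otherwise $\rho$ is continuous at $\tau$, and (4) gives
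$$D=\rho(\tau)\Delta\tau+o(\varepsilon)+O\big(\varepsilon^{1/2}(\varepsilon+|D|)\big).$$
For small $\varepsilon$ this implies first $D=O(\varepsilon)$, and then $D=\rho(\tau)\Delta\tau+o(\varepsilon)$.

In both cases the left side of (11) is $O(\varepsilon)$. Hence $E_{\Delta\theta}(v',x';w,y)=k^T\Delta\theta+O(\varepsilon^2)$.

*3. Conclusion.* By (1) at time $\tau'$ and the continuity of $N$,
$$\begin{aligned}J_l(\tau',\xi')-J_l(\tau,\xi)&=\int_\tau^{\tau'}f(t,\xi(t))\,dt+\int_0^1\langle N(\tau',\xi+s\Delta\xi),\Delta\xi\rangle\,ds\\&=f(\tau,\xi(\tau))\Delta\tau+\langle N(\tau,\xi),\Delta\xi\rangle+o(\varepsilon).\end{aligned}$$
Substituting (10) and the estimates of step 2 gives (8).

The $O$-terms are uniform in $\theta$ by Lemma 2. The $o$-terms come from the continuity of $\rho$ and $f(\cdot,\xi(\cdot))$ at $\tau$, and of $N$ at $(\tau,\xi)$. As $\theta$ runs through $\Theta$, the answer runs through a compact, hence equicontinuous, set of continuous functions, and $\xi$ runs through a compact subset of $L_2$. So these terms are uniform as well. □

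## 5 Optimality conditions for the upper level

### 5.1 The optimistic bilevel problem

**Theorem 1.** (FIRST ORDER NECESSARY CONDITIONS, FIXED OR FREE FINAL TIME) *Assume* (HLQ) *and* (Hf), *and let $(\theta,\tau,u)$ solve* (OB). *Then there are nonnegative numbers $\mu,l_1,\dots,l_p$ and a real number $\nu$ such that, at $(\theta,\tau,u)$,*
$$\nabla_u\hat J+\mu u=0\ \text{ a.e. on } I,\qquad \mu(\|u\|_2-r)=0, \tag{12}$$
$$\frac{\partial\hat J}{\partial\theta_i}-l_i+\nu=0,\qquad l_i\theta_i=0\qquad(i=1,\dots,p). \tag{13}$$
*If $u$ is continuous at $\tau$, there are also nonnegative numbers $l_{p+1},l_{p+2}$ such that*
$$\frac{\partial\hat J}{\partial\tau}-l_{p+1}+l_{p+2}=0,\qquad l_{p+1}(\tau-\underline t)=0,\qquad l_{p+2}(\overline t-\tau)=0. \tag{14}$$
*The derivatives are given by* (6), *and one can take*
$$\mu=\|g\|_2/r,\quad \nu=0,\quad l_i=k_i,\quad l_{p+1}=\max(h,0),\quad l_{p+2}=\max(-h,0).$$

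*Proof.* The triple minimizes $\hat J$ on the convex set $\Theta\times\mathcal T\times\mathcal U$. Varying one variable at a time in (8), we obtain
$$\langle g,u'-u\rangle\ge0\quad(u'\in\mathcal U),\qquad h\,(\tau'-\tau)\ge0\quad(\tau'\in\mathcal T), \tag{15}$$
and $k^T(e_i-\theta)\ge0$ for all $i$.

If $g=0$, then (12) holds with $\mu=0$. If $g\ne0$, the only minimizer of $\langle g,\cdot\rangle$ on the ball is $-rg/\|g\|_2$, which gives (12). Next, $h>0$ forces $\tau=\underline t$ and $h<0$ forces $\tau=\overline t$, which gives (14). Finally, (7) turns $k^T(e_i-\theta)\ge0$ into $k_i\ge0$. Then $\sum_ik_i\theta_i=0$ forces $k_i\theta_i=0$ for all $i$, which gives (13). □

REMARK 1. Together with feasibility, (12)–(13) are conditions (72)–(77) of [2, Theorem 7], and (12)–(14) are conditions (78)–(86) of [2, Theorem 8]. They are explicit in terms of the data, since (3) computes both the answer and the leader's adjoint from $\Psi_\theta$ and $M^{-1}$.

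REMARK 2. The existence result [2, Theorem 6], which assumes $f(t,\cdot)$ convex, was not needed above. It also follows quickly. Let $(\theta^j,\tau^j)\to(\theta,\tau)$ and $u^j\rightharpoonup u$ in $\Theta\times\mathcal T\times\mathcal U$. The norm continuity in Lemma 2 gives $\xi^j\rightharpoonup\xi$, and convexity gives
$$J_l(\tau^j,\xi^j)\ge J_l(\tau^j,\xi)+\langle N(\tau^j,\xi),\xi^j-\xi\rangle\longrightarrow J_l(\tau,\xi).$$
So $\hat J$ is weakly sequentially lower semicontinuous on a weakly sequentially compact set, and (OB) has a solution.

### 5.2 The pessimistic bilevel problem

Theorems 9 and 10 of [2] assert, for quadratic $f$, that (12) also holds at a solution $(\theta,\tau,u)$ of (PB); see (88) and (94) there. Their proof uses that $u$ minimizes $\hat J(\theta,\tau,\cdot)$. However, $u$ is only known to minimize the maximum over all weights, and the assertion can fail.

EXAMPLE 1. Let $I=[0,2]$, $\mathcal T=[\underline t,\overline t]\subset\,]0,1]$ and $p=n=2$. With a scalar control $u$, consider
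$$\dot x_1=v_1+u,\qquad \dot x_2=v_2-u,\qquad x(0)=(1,1),$$
$$J_i=x_i(\tau)^2+\int_0^\tau|v|^2dt,\qquad f=u^2+|v|^2 .$$
All the hypotheses of [2, Subsection 6.2] hold. Put $s=\int_0^\tau u\,dt$. For $\theta\in\Theta$ the answer is constant in time:
$$v_1=-\frac{\theta_1(1+s)}{1+\tau\theta_1},\qquad v_2=-\frac{\theta_2(1-s)}{1+\tau\theta_2}.$$
Hence
$$\hat J=\int_0^\tau u^2dt+\gamma(\theta_1)(1+s)^2+\gamma(\theta_2)(1-s)^2,\qquad \gamma(z)=\frac{\tau z^2}{(1+\tau z)^2}.$$
Since $(1+\tau z)^2-z(1+\tau)^2=(1-z)(1-\tau^2z)$, we have $\gamma(z)\le z\gamma(1)$ on $[0,1]$, with equality only at $0$ and $1$. Therefore
$$\max_{\theta\in\Theta}\hat J=\int_0^\tau u^2dt+\frac{\tau}{(1+\tau)^2}(1+|s|)^2 .$$
The function $\tau/(1+\tau)^2$ is strictly increasing on $]0,1]$. So the solutions of (PB) are exactly the feasible triples with $\tau=\underline t$, $u=0$ a.e. on $[0,\tau]$, and $\theta\in\{e_1,e_2\}$. They include the continuous control $u\equiv0$.

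At every solution, and for every $\mu$,
$$\nabla_u\hat J+\mu u=\pm2\gamma(1)\ne0\quad\text{a.e. on }[0,\tau].$$
This contradicts Theorem 9 of [2] when $\underline t=\overline t$, and Theorem 10 when $\underline t<\overline t$.

In this example the two gradients have mean zero. In general one must average over the worst weights, as in Danskin's theory [6]. We use the following case of Sion's minimax theorem [13]. *Let $P$ and $Z$ be nonempty convex subsets of Hausdorff topological vector spaces, with $P$ compact. If $F:P\times Z\to\mathbb R$ is affine and continuous in each variable, then $\max_P\inf_ZF=\inf_Z\max_PF$.*

**Theorem 2.** (FIRST ORDER NECESSARY CONDITIONS, FIXED OR FREE FINAL TIME) *Assume* (HLQ) *and* (Hf). *Let $(\tau,u)$ attain the outer minimum in* (PB), *and let $\Theta^*$ be the set of maximizers of $\hat J(\cdot,\tau,u)$ on $\Theta$.*

(a) *For each $\theta\in\Theta^*$ there are $l_i\ge0$ such that $\partial\hat J/\partial\theta_i+l_i=0$ and $l_i\theta_i=0$ at $(\theta,\tau,u)$, for $i=1,\dots,p$.*

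(b) *There are a probability measure $\pi$ on $\Theta^*$ and a number $\mu\ge0$ such that* (12) *holds with $\nabla_u\hat J$ replaced by $\int\nabla_u\hat J(\theta,\tau,u)\,d\pi(\theta)$.*

(c) *If $u$ is continuous at $\tau$, then $\pi$ can be chosen so that* (14) *also holds, for some $l_{p+1},l_{p+2}\ge0$, with $\partial\hat J/\partial\tau$ replaced by $\int\frac{\partial\hat J}{\partial\tau}(\theta,\tau,u)\,d\pi(\theta)$.*

*Proof.* Part (a) is proved like (13), with $l_i=-k_i$.

For (b) and (c), if $u$ is not continuous at $\tau$, replace $\mathcal T$ by $\{\tau\}$. By (8), $\hat J$ is continuous in $\theta$, so $\Theta^*$ is nonempty and compact. Let $V$ be the optimal value and let $Z=\mathcal T\times\mathcal U-(\tau,u)$. For $\delta=(\Delta\tau,\Delta u)\in Z$ put
$$\varphi(\theta,\delta)=h_\theta\,\Delta\tau+\langle g_\theta,\Delta u\rangle,$$
where the subscript records the dependence of (6) on $\theta$.

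Fix $\delta\in Z$ and a sequence $s_j\downarrow0$ in $]0,1]$. Let $\theta^j$ maximize $\hat J(\cdot,(\tau,u)+s_j\delta)$ on $\Theta$. Passing to a subsequence, assume $\theta^j\to\theta$. Optimality and the uniformity in (8) give
$$V\le\hat J(\theta^j,\tau,u)+s_j\varphi(\theta^j,\delta)+o(s_j).$$
Letting $j\to\infty$ shows that $\theta\in\Theta^*$. Since $\hat J(\theta^j,\tau,u)\le V$, dividing by $s_j$ shows that $\varphi(\theta,\delta)\ge0$. Thus $\max_{\Theta^*}\varphi(\cdot,\delta)\ge0$ for every $\delta\in Z$.

Apply the minimax theorem to $F(\pi,\delta)=\int\varphi(\theta,\delta)\,d\pi(\theta)$, where $P$ is the weak\* compact set of probability measures on $\Theta^*$. It provides $\pi\in P$ with $F(\pi,\delta)\ge0$ for all $\delta\in Z$. Hence (15) holds for $\int g_\theta\,d\pi$ and $\int h_\theta\,d\pi$, and we conclude as in Theorem 1. □

REMARK 3. If $\Theta^*$ is a single point, then $\pi$ is the Dirac mass at that point. Theorem 2 then gives the conclusions of Theorems 9 and 10 of [2], with $\nu=0$ and without assuming $f$ quadratic. Example 1 shows that they may fail as soon as $\Theta^*$ has two points.
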